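# Minimum Interval Representations of Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Once the variables of a Boolean function are ordered, its truepoints form a collection of intervals of integers. We study the problem of finding an order with the fewest intervals. The function is totally defined and is given by a list of intervals, a decision tree, an OBDD, or a DNF from a tractable class. If $N$ is the length of the input and $k$ is the optimal number of intervals, we find an optimal order in time $k^{O(\log k)}N^{O(1)}$, and in time $(kN)^{O(1)}$ when the function is positive. Assuming the Exponential Time Hypothesis, the first bound cannot be improved to $k^{o(\log k)}N^{O(1)}$. Under the same hypothesis, minimizing a list of intervals is therefore neither polynomially solvable nor NP-hard.

**Key–Words:** interval function, switch-list, variable ordering, knowledge compilation, fixed-parameter tractability

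## 1 Introduction

Schieber, Geist and Zaks [14] considered Boolean functions whose truepoints, read as binary numbers, form one interval. Every function can be described by several intervals, but their number depends heavily on the order of the variables. The function $x_1$ on $n$ variables needs one interval if $x_1$ is the most significant bit, and $2^{n-1}$ intervals if it is the least significant one. This leads to the basic problem about interval representations: given a function, find an order which minimizes the number of intervals. We denote the minimum by $k$.

Čepek, Kronus and Kučera settled the case $k=1$, both for partially defined functions [4] and for DNFs from any *tractable* class, that is, a class closed under partial assignment in which falsifiability is polynomially decidable [5]. Some restriction of this kind is needed, since for arbitrary DNFs even this case is co-NP-hard [5]. Kronus [11] studied larger $k$ for positive functions. He solved the case $k=2$ and the cases of threshold and regular functions. The closest earlier result is due to Čepek and Hušek [3], who find a shortest interval representation of a tractable formula in polynomial time provided that $k$ is bounded by a constant.

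Lists of intervals, or equivalently *switch-lists*, were later shown to support all the standard queries of knowledge compilation [2]. Mengel [13] proved that they are not closed under efficient conjunction, and asked for classes of functions whose small switch-lists can be computed efficiently. To our knowledge, the complexity of finding the best order remained open for unbounded $k$. The corresponding problem for ordered binary decision diagrams (OBDDs) is NP-complete [1].

In this paper we determine this complexity for totally defined functions, assuming the Exponential Time Hypothesis (ETH) for the lower bound. Let the function be given by a tractable DNF, a list of intervals, a decision tree or an OBDD of length $N$. We prove the following.

- An optimal order can be found in time $k^{O(\log k)}N^{O(1)}$ (Theorem 18). Thus the problem is fixed-parameter tractable, and it remains polynomial for $k$ as large as $2^{O(\sqrt{\log N})}$.
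- Under ETH the exponent $\log k$ is optimal up to a constant factor, even if the input is already a list of intervals (Theorem 22).
- For positive functions an optimal order can be found in time $(kN)^{O(1)}$, which is polynomial in the size of the input and the output (Theorem 13).
- For all functions, time $(kN)^{O(1)}$ suffices to find a representation by $O(nk\log k)$ intervals (Theorem 8).

The exact algorithms search for a shortest path through sets of variables, as Friedman and Supowit [9] do for OBDDs. The main work is to show that very few of the $2^n$ sets are needed.

### 1.1 Outline

Section 2 fixes the notation and the input model. Section 3 computes a reasonably good order, which then serves as a reference. From it we obtain an optimal order for positive functions in Section 4 and for general functions in Section 5. The lower bound is proved in Section 6, and Section 7 lists open problems.

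## 2 Notation and definitions

We consider functions $f:\{0,1\}^n\to\{0,1\}$ and identify variables with their indices. We write $[t]=\{1,\dots,t\}$, $S+j=S\cup\{j\}$ and $S-j=S\setminus\{j\}$. Logarithms are binary. For an assignment $\alpha\in\{0,1\}^S$, the function of the remaining variables obtained by substituting $\alpha$ is denoted by $f[\alpha]$. A function is *positive* if it is nondecreasing in every variable.

**Definition 1.** *An* order *is a sequence $\pi=(\pi(1),\dots,\pi(n))$ of all the variables, the most significant one first. Its* prefixes *are the sets $\pi[i]=\{\pi(1),\dots,\pi(i)\}$, $0\le i\le n$. List all vectors according to their numerical values under $\pi$. Then $\mathrm{int}(f,\pi)$ is the number of maximal intervals of truepoints, and $\mathrm{sw}(f,\pi)$ is the number of* switches, *i.e. pairs of consecutive vectors on which $f$ differs. The minima over all orders are $\mathrm{int}(f)$ and $\mathrm{sw}(f)$.*

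Counting the ends of the intervals gives

$$2\,\mathrm{int}(f,\pi)=\mathrm{sw}(f,\pi)+f(0,\dots,0)+f(1,\dots,1). \tag{1}$$

Hence the same orders minimize both quantities, and we call them *optimal*. In the algorithms we assume that $f$ is not constant. In all bounds $k$ stands for $\max(\mathrm{int}(f),2)$.

Let $j\notin S$ and $\alpha\in\{0,1\}^S$. The *lower vector* $\alpha^-$ extends $\alpha$ by $x_j=0$ and by ones elsewhere. The *upper vector* $\alpha^+$ extends $\alpha$ by $x_j=1$ and by zeros elsewhere. Put

$$c(S,j)=|\{\alpha\in\{0,1\}^S : f(\alpha^-)\ne f(\alpha^+)\}|.$$

Each pair of vectors consecutive under $\pi$ arises exactly once as $(\alpha^-,\alpha^+)$ with $S=\pi[i-1]$ and $j=\pi(i)$. Therefore

$$\mathrm{sw}(f,\pi)=\sum_{i=1}^n c(\pi[i-1],\pi(i)). \tag{2}$$

We call the $i$-th summand the *cost* of the variable $\pi(i)$. The cost of a shorter sequence of distinct variables is defined by the same sum.

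**Definition 2.** *An assignment $\alpha$ is* live *if $f[\alpha]$ is not constant. The set of live assignments in $\{0,1\}^S$ is denoted by $L(S)$.*

Clearly $c(S,j)\le |L(S)|$. If $S$ is a prefix of $\pi$, the extensions of each $\alpha\in\{0,1\}^S$ are consecutive, and they contain a switch when $\alpha$ is live. Thus

$$|L(S)|\le \mathrm{sw}(f,\pi)\quad\text{for every prefix } S \text{ of }\pi. \tag{3}$$

**Definition 3.** *A class of representations is* testable *if, given a representation of $f$, one can in polynomial time evaluate $f$ and decide whether $f[\alpha]$ depends on $x_j$, for any given $\alpha$ and $j$.*

Our algorithms work for every testable class. We denote the length of the input by $N$ and assume $N\ge n$.

**Lemma 4.** *Every tractable class of DNFs is testable. So are lists of intervals (under any given order), decision trees and OBDDs.*

**Proof:** Evaluation is immediate in all cases. For a tractable DNF we have to test the equivalence of the DNFs $\mathcal F_0$ and $\mathcal F_1$ obtained by substituting $\alpha$ together with $x_j=0$ or $x_j=1$. We have $\mathcal F_0\le\mathcal F_1$ if and only if, for every term of $\mathcal F_0$, making its literals true turns $\mathcal F_1$ into a tautology. The converse inequality is tested in the same way.

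DNFs with pairwise disjoint terms form a tractable class, because their truepoints can be counted. A decision tree gives such a DNF. So does a list of intervals, since an interval splits into at most $2n$ subcubes. Finally, an OBDD can be restricted by $\alpha$ and reduced, and the result depends on $x_j$ exactly when it has a node labelled $x_j$. □

**Lemma 5.** *Given a partition of $\{0,1\}^n$ into $q$ subcubes on which $f$ is constant, together with the values of $f$ on them, any $c(S,j)$ can be computed in time polynomial in $n$ and $q$.*

**Proof:** Take an ordered pair of subcubes on which $f$ has different values. The assignments $\alpha$ with $\alpha^-$ in the first subcube and $\alpha^+$ in the second form a subcube of $\{0,1\}^S$ or the empty set. Add up the sizes of these sets. □

## 3 Approximate Interval Representations

Let an integer $s\ge2$ be a guessed upper bound on $\mathrm{sw}(f)$, and put

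$$\ell=\lfloor\log s\rfloor,\qquad K=s(\ell+1).$$

For $j\notin S$ let $D_j(S)$ be the set of $\alpha\in\{0,1\}^S$ such that $f[\alpha]$ depends on $x_j$. The following algorithm builds an order from its end, in the manner of Lawler's rule for min-max scheduling [12].

**Algorithm 6.** REFERENCE$(f,s)$

**Input:** *A testable representation of $f$ and an integer $s\ge 2$.*
**Output:** *An order $\sigma$ with $|L(S)|\le K$ for all its prefixes $S$, or* **NO**. *The answer* **NO** *is given only if $\mathrm{sw}(f)>s$.*

1: $S:=[n]$
2: **for** $i:=n$ **downto** $1$ **do**
3: &emsp; find $j\in S$ with $|D_j(S-j)|\le s$; **if** there is none **then return NO**
4: &emsp; $\sigma(i):=j$; $S:=S-j$
5: &emsp; **if** $|L(S)|>K$ **then return NO**
6: **done**
7: **return** $\sigma$

**Lemma 7.** *If $\mathrm{sw}(f)\le s$, then Algorithm 6 does not return* **NO**.

**Proof:** Let $\pi$ be an order with at most $s$ switches. If $S\subseteq S'$ and $j\notin S'$, then every member of $D_j(S)$ extends to a member of $D_j(S')$. Hence $|D_j(S)|\le|D_j(S')|$.

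In step 3, let $j$ be the element of $S$ which comes last in $\pi$, and let $A$ be the set of variables preceding $j$ in $\pi$. Then $S-j\subseteq A$, so $|D_j(S-j)|\le|L(A)|\le s$ by (3). Thus step 3 succeeds.

Now consider the set $S$ in step 5. By the earlier choices and by monotonicity, $|D_j(S)|\le s$ for all $j\notin S$. List the variables outside $S$ as $j_1,j_2,\dots$ according to $\pi$. Let $\alpha\in L(S)$, and let $j_h$ be the first variable in this list on which $f[\alpha]$ depends. Choose a vector extending $\alpha$ at which flipping $j_h$ changes $f$. This property is preserved when the bits $j_1,\dots,j_{h-1}$ are changed arbitrarily, because $f[\alpha]$ does not depend on them. We obtain $2^{h-1}$ different live assignments to the variables preceding $j_h$ in $\pi$. By (3), $h\le\ell+1$. Hence $L(S)\subseteq\bigcup_{h\le\ell+1}D_{j_h}(S)$ and $|L(S)|\le K$. □

**Theorem 8.** *Algorithm 6 is correct and runs in time $(sN)^{O(1)}$. Consequently, from a testable representation of $f$ one can compute a representation by $O(nk\log k)$ intervals in time $(kN)^{O(1)}$.*

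**Proof:** Correctness follows from Lemma 7 and the test in step 5.

Let $J$ be disjoint from $S$. The assignments $\alpha\in\{0,1\}^S$ for which $f[\alpha]$ depends on some variable of $J$ can be listed with polynomial delay. We fix the variables of $S$ one at a time and abandon a branch as soon as the restricted function depends on no variable of $J$. Every other branch leads to an output. Taking $J=\{j\}$ or $J=[n]\setminus S$, and stopping after $s+1$ or $K+1$ outputs, implements steps 3 and 5.

For the second claim, run the algorithm for $s=2,4,8,\dots$ until it succeeds. This happens with $s\le4k$, and then $\mathrm{sw}(f,\sigma)\le nK$ by (2). The switches are found by evaluating $f(\alpha^-)$ and $f(\alpha^+)$ for the live assignments to all prefixes. □

## 4 Minimum Interval Representations of Positive Functions

Whenever Algorithm 6 returns an order, we renumber the variables so that this order is $(1,2,\dots,n)$. Then $|L([t])|\le K$ for all $t$. The members of the sets $L([t])$ are the inner nodes of a decision tree for $f$ with at most $nK+1$ leaves. By Lemma 5, every value $c(S,j)$ is now computable in time polynomial in $n$ and $K$.

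The *agreement set* of $u,v\in\{0,1\}^{[t]}$ is $\{i\le t: u_i=v_i\}$. We shall see that the prefixes of a suitable optimal order are essentially made of agreement sets of live assignments.

**Definition 9.** *For $0\le t\le n$ define three families of subsets of $[t]$.*

- *$\mathcal A_t$ consists of $[t]$ and the agreement sets of all pairs $u,v\in L([t])$.*
- *$\mathcal B_t$ consists of the sets which differ from a member of $\mathcal A_t$ in at most two elements.*
- *$\mathcal C_t$ consists of the sets $B'\cup(B\setminus[p])$, where $0\le p\le t$, $B'\in\mathcal B_p$ and $B\in\mathcal B_t$.*

*A set $S\subseteq[n]$ with $|S\setminus[t]|\le m$ is an* $m$-landmark at level $t$ *if $S\cap[t]\in\mathcal B_t$, and it is* $m$-admissible at level $t$ *if $S\cap[t]\in\mathcal C_t$. If no level is mentioned, we mean that some level exists.*

We have $\mathcal A_t\subseteq\mathcal B_t\subseteq\mathcal C_t$ and

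$$|\mathcal A_t|\le K^2,\qquad |\mathcal B_t|\le(n+1)^2K^2,\qquad |\mathcal C_t|\le(n+1)^5K^4. \tag{4}$$

An initial part of a live assignment is live. It follows that all three families are *closed under truncation*: if $t'\le t$, intersecting a member of the family with index $t$ with $[t']$ gives a member of the corresponding family with index $t'$.

**Algorithm 10.** POSITIVE-MINIMUM$(f)$

**Input:** *A testable representation of a positive function $f$.*
**Output:** *An optimal order.*

1: run REFERENCE$(f,s)$ for $s=2,4,8,\dots$ until it succeeds, and renumber the variables
2: list all $1$-admissible sets
3: whenever $S$ and $S+j$ (with $j\notin S$) are both listed, join $S$ to $S+j$ by an arc of length $c(S,j)$
4: **return** the order in which the variables are added along a shortest path from $\emptyset$ to $[n]$

Call an order *canonical* if it is optimal and has the fewest inversions among all optimal orders. A *descent* of $\pi$ is an index $i$ with $\pi(i)>\pi(i+1)$. Exchanging the two variables at a descent removes an inversion. In a canonical order such an exchange must therefore strictly increase the number of switches, and by (1) also the number of intervals.

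The next lemma holds for all functions and shows that only descents have to be examined. The one after it examines them for positive functions.

**Lemma 11.** *If $\pi[i]$ is an $m$-landmark for every descent $i$ of $\pi$, then all prefixes of $\pi$ are $m$-admissible.*

**Proof:** The sets $\emptyset$ and $[n]$ are $m$-landmarks at levels $0$ and $n$. So every prefix $S$ lies between two prefixes $M\subseteq M'$ which are $m$-landmarks, say at levels $t$ and $t'$, and between which $\pi$ is increasing. Then $S=M\cup(M'\cap[p])$ for some $p$, and hence

$$S\cap[p]=M'\cap[p],\qquad S\setminus[p]=M\setminus[p].$$

If $p\ge t'$, then $S\cap[t']=M'\cap[t']$ and $S\subseteq M'$, so $S$ is an $m$-landmark at level $t'$.

Let $p<t'$. Then $S\cap[p]\in\mathcal B_p$ by truncation. If $p\ge t$, then $|S\setminus[p]|\le|M\setminus[t]|\le m$, so $S$ is an $m$-landmark at level $p$. If $p<t$, then

$$S\cap[t]=(S\cap[p])\cup\big((M\cap[t])\setminus[p]\big)\in\mathcal C_t$$

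and $S\setminus[t]=M\setminus[t]$, so $S$ is $m$-admissible at level $t$. □

**Lemma 12.** *Let $f$ be positive and let $i$ be a descent of a canonical order $\pi$. Then $\pi[i]$ is a $1$-landmark.*

**Proof:** Since $f$ is positive, the equalities $f(\alpha^-)=0$ and $f(\alpha^+)=1$ hold together exactly when $f[\alpha]$ is the function $x_j$. Let $q(S,j)$ be the number of $\alpha\in\{0,1\}^S$ with $f[\alpha]=x_j$. As $f(0,\dots,0)=0$, counting the left ends of intervals shows that for every order $\tau$

$$\mathrm{int}(f,\tau)=\sum_{h=1}^n q(\tau[h-1],\tau(h)).$$

The number $q(S,j)$ does not decrease when $S$ grows.

Put $S=\pi[i]$ and let $z=\pi(h)$ be the largest element of $S$. Then $h$ is also a descent, since either $h=i$ or $\pi(h+1)\in S$. Put $R=\pi[h-1]$ and $j=\pi(h+1)$. Exchanging $z$ and $j$ increases the number of intervals, so

$$q(R,j)+q(R+j,z)>q(R,z)+q(R+z,j)\ge q(R,j).$$

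Thus some $\alpha\in\{0,1\}^{R+j}$ satisfies $f[\alpha]=x_z$. We have $R+j\subseteq[z-1]$, and every extension of $\alpha$ to $[z-1]$ is live. Hence every set between $R+j$ and $[z-1]$ is the agreement set of two live assignments. In particular $(S-z)+j\in\mathcal A_{z-1}$. It follows that $S\cap[z-1]=S-z\in\mathcal B_{z-1}$, while $S\setminus[z-1]=\{z\}$. □

**Theorem 13.** *Given a testable representation of a positive function, for instance a positive DNF, Algorithm 10 finds an optimal order in time $(kN)^{O(1)}$. The corresponding intervals can be listed within the same bound.*

**Proof:** By (2), the length of a path from $\emptyset$ to $[n]$ is the number of switches of the corresponding order. By Lemmas 11 and 12, a canonical order is one of these paths. Step 1 ends with $s\le 4k$, and by (4) the graph has at most $(n+1)^7K^4$ vertices. The intervals are listed as in Theorem 8, using (3). □

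## 5 Minimum Interval Representations of General Functions

For a general function we allow a prefix to contain logarithmically many variables beyond its level. Throughout this section

$$m=\ell+2,$$

and "admissible" means $m$-admissible. There may be $n^{\Theta(m)}$ admissible sets. To avoid visiting all of them, we keep only one representative of each group of sets with the same behaviour, as is usual in parameterized dynamic programming.

Let $S$ be admissible and let $t$ be its least level. Put $C=S\cap[t]$, and let $z_1<\dots<z_h$ be the other elements of $S$, so that $h\le m$. For $u\in L([t])$, $\zeta\in\{0,1\}^h$ and $e\in\{0,1\}$, let $T(u,\zeta,e)$ be the value of $f$ on the vector which equals $u$ on $[t]$, equals $\zeta$ on $(z_1,\dots,z_h)$, and equals $e$ elsewhere. The *signature* of $S$ is $(t,C,h,T)$. The table $T$ has at most $2^{m+1}K\le8sK$ entries, so the signature is computable in time $(sN)^{O(1)}$.

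If $S$ and $S'$ have the same signature, the *transfer map* $\varphi:S\to S'$ is the bijection which fixes every element of $C$ and sends each $z_i$ to $z_i'$. A *chain* for $S$ is an ordering of $S$ all of whose initial segments are admissible sets. Finally, put

$$H=2(m+1)sK,\qquad \Lambda=(n+1)^6K^4(m+1)\big(m(2H+1)\big)^m.$$

Note that $\Lambda=s^{O(\log s)}n^{O(1)}$.

**Algorithm 14.** MINIMUM$(f,s)$

**Input:** *A testable representation of $f$ and an integer $s\ge2$.*
**Output:** *An optimal order if $\mathrm{sw}(f)\le s$, and* **NO** *otherwise.*

1: run REFERENCE$(f,s)$; **if** it fails **then return NO**, **else** renumber the variables
2: create an empty dictionary indexed by signatures
3: $\pi:=$ BEST$([n])$; **return NO** as soon as the dictionary has more than $\Lambda$ entries
4: **if** $\pi\neq$ NONE and $\mathrm{sw}(f,\pi)\le s$ **then return** $\pi$ **else return NO**

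**procedure** BEST$(S)$
5: **if** $S=\emptyset$ **then return** the empty sequence
6: **if** an entry $(S',\gamma)$ is stored under the signature of $S$ **then**
7: &emsp; **return** the image of $\gamma$ under the transfer map $S'\to S$ (NONE if $\gamma=$ NONE)
8: **for** each $j\in S$ such that $S-j$ is admissible **do**
9: &emsp; call BEST$(S-j)$ and, unless the result is NONE, append $j$ to it to form a candidate
10: $\gamma:=$ a candidate of minimum cost, or NONE if there is no candidate
11: store $(S,\gamma)$ under the signature of $S$ and **return** $\gamma$

Three lemmas are needed. Lemma 15 shows that some optimal order is a chain, Lemma 16 justifies step 7, and Lemma 17 bounds the size of the dictionary.

**Lemma 15.** *Let $\mathrm{sw}(f)\le s$ and let $i$ be a descent of a canonical order $\pi$. Then $\pi[i]$ is an $m$-landmark. Consequently $\pi$ is a chain for $[n]$.*

**Proof:** Put $R=\pi[i-1]$, $z=\pi(i)$ and $j=\pi(i+1)$. For $\alpha\in\{0,1\}^R$ and $e\in\{0,1\}$, let $Q_e(\alpha)$ consist of the four vectors which extend $\alpha$ and equal $e$ outside $R\cup\{z,j\}$. Let $\lambda_{pq}$ and $\rho_{pq}$ be the values of $f$ on the vectors with $x_z=p$ and $x_j=q$ in $Q_0(\alpha)$ and $Q_1(\alpha)$ respectively.

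Exchanging $z$ and $j$ affects only two summands of (2). The contribution of $\alpha$ to these two summands changes from

$$|\rho_{00}-\lambda_{01}|+|\rho_{01}-\lambda_{10}|+|\rho_{10}-\lambda_{11}|$$

to

$$|\rho_{00}-\lambda_{10}|+|\rho_{10}-\lambda_{01}|+|\rho_{01}-\lambda_{11}|.$$

Both sums match $\rho_{00},\rho_{01},\rho_{10}$ bijectively with $\lambda_{01},\lambda_{10},\lambda_{11}$. So they are equal if all the $\lambda_{pq}$ coincide or all the $\rho_{pq}$ coincide. Since the exchange increases the number of switches, there is an $\alpha$ such that $f$ is constant neither on $Q_0(\alpha)$ nor on $Q_1(\alpha)$. Fix this $\alpha$.

Let $t$ be the largest number such that each of $Q_0(\alpha)$ and $Q_1(\alpha)$ contains a vector whose restriction to $[t]$ is live. The value $0$ qualifies and the value $n$ does not, so $0\le t<n$. Outside $\{z,j\}$, a vector of $Q_0(\alpha)$ and a vector of $Q_1(\alpha)$ agree exactly on $R$. Hence the agreement set of the two live restrictions differs from $(R+z)\cap[t]$ at most in $z$ and $j$. This gives $(R+z)\cap[t]\in\mathcal B_t$.

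By the maximality of $t$, there is an $e$ such that no vector of $Q_e(\alpha)$ has a live restriction to $[t+1]$. The values of $f$ on these four vectors therefore stay the same when bits outside $[t+1]$ are changed. The four values are not all equal, so every assignment obtained from $\alpha$ by changing bits in $R\setminus[t+1]$ is live. As $R$ is a prefix of $\pi$, inequality (3) yields $2^{|R\setminus[t+1]|}\le s$. Allowing for the elements $t+1$ and $z$, we get $|(R+z)\setminus[t]|\le\ell+2=m$.

The last claim of the lemma follows from Lemma 11. □

**Lemma 16.** *If $S$ and $S'$ have the same signature, then the transfer map sends every chain for $S$ to a chain for $S'$ of the same cost.*

**Proof:** Let the signature be $(t,C,h,T)$ and let $\varphi$ be the transfer map.

Let $R\subseteq S$ be admissible at a level $t_1$, and put $t_0=\min(t,t_1)$. Then $R\cap[t_0]\in\mathcal C_{t_0}$ by truncation. Also $|R\setminus[t_0]|\le m$, because both $R\setminus[t_1]$ and $S\setminus[t]$ have at most $m$ elements. The set $\varphi(R)$ has the same size as $R$ and the same intersection with $[t_0]$, so it is admissible. Thus chains are sent to chains.

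Now let $x$ be a vector which equals a constant $e$ outside $S$. Let $x'$ equal $e$ outside $S'$ and satisfy $x'_{\varphi(i)}=x_i$ for $i\in S$. The two vectors have the same restriction $u$ to $[t]$. If $u$ is not live, then $f(x)=f(x')$ by the definition of liveness. If $u$ is live, then $f(x)$ and $f(x')$ are the same entry of $T$.

For $R+j\subseteq S$, the lower vectors in the definition of $c(R,j)$ are of this form with $e=1$, and the upper vectors with $e=0$. The correspondence $x\mapsto x'$ takes them to the lower and upper vectors for $c(\varphi(R),\varphi(j))$. Hence $c(R,j)=c(\varphi(R),\varphi(j))$. □

The next proof uses an optimal order only for counting. The algorithm does not need to know it.

**Lemma 17.** *If $\mathrm{sw}(f)\le s$, then there are at most $\Lambda$ signatures.*

**Proof:** By (4) there are at most $(n+1)^6K^4(m+1)$ triples $(t,C,h)$. We fix one and count the possible tables $T$.

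Order the variables outside $[t]$ as they appear in a fixed optimal order. All comparisons below refer to this order. For $u\in L([t])$, the sequence of values of $f[u]$ is a subsequence of that of $f$, so it has at most $s$ switches. Call the larger vector of each such switch a *breakpoint*. The value $f[u](y)$ is determined by comparing $y$ with the breakpoints of $f[u]$. Over all $u$ there are at most $sK$ breakpoints.

For each breakpoint, mark the first $m+1$ variables where it is $1$ and the first $m+1$ variables where it is $0$ (all of them, if there are fewer). At most $H$ variables are marked. The *pattern* of $(z_1,\dots,z_h)$ records the relative order of the $z_i$. It also records, for each $z_i$, either the marked variable to which it is equal or the gap between marked variables in which it lies, the two outer gaps included. There are at most $h!\,(2H+1)^h\le(m(2H+1))^m$ patterns. It suffices to show that the pattern determines $T$.

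Let $y$ equal $\zeta$ on $(z_1,\dots,z_h)$ and $0$ on the other variables outside $[t]$, and let $a$ be a breakpoint. Obtain $a^*$ from $a$ by keeping its first $m+1$ ones and turning any later ones into zeros. If $a^*\ne a$, then $y$, which has at most $m$ ones, differs from $a$ at one of the first $m+1$ ones of $a$. So in every case $y$ compares with $a$ in the same way as with $a^*$. Now $a^*$ vanishes on all unmarked variables and $y$ vanishes outside $\{z_1,\dots,z_h\}$. The result of the comparison is thus determined by $a$, $\zeta$ and the pattern.

This determines all entries $T(u,\zeta,0)$. Exchanging the roles of zeros and ones determines the entries $T(u,\zeta,1)$. □

**Theorem 18.** *Algorithm 14 is correct and runs in time $s^{O(\log s)}N^{O(1)}$. Consequently, given a testable representation of any Boolean function, an optimal order and the corresponding intervals can be found in time $k^{O(\log k)}N^{O(1)}$.*

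**Proof:** We claim that BEST$(S)$ returns a cheapest chain for $S$, or NONE if $S$ has no chain. This follows by induction on the order in which the calls finish. For steps 8–11, observe that a chain for $S$ is a chain for an admissible set $S-j$ followed by $j$. For step 7, apply Lemma 16 in both directions.

If $\mathrm{sw}(f)>s$, the test in step 4 ensures that no order is returned. Suppose that $\mathrm{sw}(f)\le s$. Step 1 succeeds by Lemma 7. No signature is stored twice, because a signature determines $|S|$ and the calls made by BEST$(S)$ concern smaller sets. So by Lemma 17 the algorithm does not stop in step 3. By Lemma 15 and (2), a cheapest chain for $[n]$ is an optimal order.

Every call which reaches step 8 makes at most $n$ further calls and adds an entry when it finishes. The depth of the recursion is at most $n+1$. Hence there are $O(n(\Lambda+n))$ calls, each of which needs time $(sN)^{O(1)}$ apart from its recursive calls.

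Finally, run the algorithm for $s=2,4,8,\dots$ until it succeeds, which happens with $s\le4k$. The intervals are listed as in Theorem 8. □

## 6 Hardness of Minimum Interval Representations

We now show that the running time in Theorem 18 is essentially the best possible under ETH. It is enough to consider the following decision problem, which we call INTERVAL MINIMIZATION: given a function $f$ by a list of intervals under some order, and an integer $k_0$, is $\mathrm{int}(f)\le k_0$?

The first lemma allows us to work with several functions which share one order.

**Lemma 19.** *Let $h_1,\dots,h_M$ be functions of a set $X$ of variables. Take $2M$ new variables $y$, and let $d_p\in\{0,1\}^{2M}$ have ones exactly in positions $2p-1$ and $2p$. Put $f(y,x)=h_p(x)$ if $y=d_p$, and $f(y,x)=0$ if $y$ is none of the $d_p$. If an order $\pi$ induces the order $\tau$ on $X$, then*

$$\mathrm{int}(f,\pi)\ge\sum_{p=1}^M\mathrm{int}(h_p,\tau),$$

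*with equality when the new variables come first.*

**Proof:** The number of intervals is the number of truepoints minus the number of pairs of consecutive truepoints. In passing from a vector to the next one, only one bit changes from $0$ to $1$. So two consecutive truepoints of $f$ have the same part $y=d_p$. Their $x$-parts are truepoints of $h_p$, and they are consecutive under $\tau$. This proves the inequality. If the new variables come first, every pair of consecutive truepoints of every $h_p$ arises in this way. □

The second lemma provides a gadget which forces a choice. For a variable $b$ and a set $V$ of variables put

$$\mu(b,V)=\begin{cases}\bigwedge V&\text{if } b=0,\\ \bigvee V&\text{if } b=1.\end{cases}$$

If all variables of $V$ have the same value, then $\mu$ equals this value. Otherwise $\mu=b$.

**Lemma 20.** *Let $P$, $Y$, $V$, $\{a\}$, $\{b\}$ be disjoint sets of variables with $|V|\ge2$. Regard*

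$$g=\Big(\bigwedge P\Big)\wedge\big(a\oplus\mu(b,V)\big)$$

*as a function of all these variables, including those of $Y$. Let $\tau$ be an order whose last variable $v$ lies in $V$. Call $\tau$* good *if it ends either with $a$ followed by all of $V$, or with $a,b$ followed by all but one of the elements of $V$. If $\tau$ is good, then $\mathrm{int}(g,\tau)=2^{|Y|+1}$ and $v$ is the only variable of nonzero cost. Otherwise $\mathrm{int}(g,\tau)\ge\frac98\cdot2^{|Y|+1}$.*

**Proof:** The function $g$ is $0$ on both constant vectors, so $\mathrm{sw}(g,\tau)=2\,\mathrm{int}(g,\tau)$. Flipping $v$ changes $g$ exactly when all of $P$ is $1$ and all variables of $V-v$ have the value $1-b$. The values of $a$, $b$ and $Y$ are arbitrary, so the cost of $v$ is $2^{|Y|+2}$.

(*good orders*) We show that every other variable has cost $0$. Consider first a variable of $V-v$ which comes after $a$. In both its lower and its upper vector it differs from $v$, so $\mu=b$ on both. As $P$, $a$ and $b$ come earlier, $g$ has the same value on both.

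If $b$ comes after $a$, let $z$ be the element of $V$ which precedes $a$. Then $\mu=z$ on both the lower and the upper vector of $b$, so $b$ has cost $0$.

For $a$ and for every earlier variable, $\mu=1$ on the lower vector and $\mu=0$ on the upper vector. Thus $a\oplus\mu$ is $1$ on both vectors of $a$, where the values of $P$ also agree. It is $0$ on both vectors of any earlier variable. So these costs vanish too.

(*other orders*) It suffices to find a variable $w\neq v$ of nonzero cost which is followed by no element of $Y$. Since $g$ does not depend on $Y$, the cost of $w$ is then a multiple of $2^{|Y-w|}\ge2^{|Y|-1}$, which gives the bound.

Let $j$ be the last variable outside $V$, and let $V'$ be the set of elements of $V$ which precede $j$. In each case below, all variables preceding $w$ are set to $1$ unless stated otherwise.

1. Let $j\in P\cup Y$. Take $w=j$ and set $b=0$. Then $\mu=1$ and $g=0$ on the lower vector, while $\mu=0$ and $g=1$ on the upper vector.
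2. Let $j=a$. Then $V'\ne\emptyset$, as $\tau$ is not good. Take $w=a$. We have $\mu=1$ on both vectors, so $g$ differs on them.
3. Let $j=b$ and $V'=\emptyset$. Take $w=b$. Then $\mu=1$ on the lower vector and $\mu=0$ on the upper vector, so $g$ differs on them.
4. Let $j=b$ and $|V'|\ge2$. Take $w=b$ and set one variable of $V'$ to $0$. Then $\mu=b$ on both vectors, so $g$ differs on them.
5. Let $j=b$ and $|V'|=1$. Let $w$ be the variable immediately before $b$. It is not $a$, as $\tau$ is not good, so $a$ precedes $w$. The lower vector has $b=v=1$, hence $\mu=1$ and $g=0$. The upper vector has $b=v=0$, hence $\mu=0$ and $g=1$. □

A good order puts exactly one variable of $(V-v)+b$ in front of $a$, and any of them will do. It also puts all of $Y$ in front of $a$. We use the first property to choose a vertex of a graph, and the second to carry the vertices chosen earlier towards the beginning of the order.

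We reduce from MULTICOLOURED CLIQUE. An instance is a graph $\Gamma$ with edge set $E$, whose vertices are partitioned into nonempty independent sets $W_1,\dots,W_r$ with $r\ge2$. The question is whether $\Gamma$ has a clique of size $r$. This problem is W[1]-hard with respect to $r$ [8].

Treat the vertices as variables and add new variables $a_0,\dots,a_r$ and $b_1,\dots,b_r$. Let $X$ be the set of all these variables. For $1\le i\le r$ put

$$V_i=W_i+a_{i-1},\qquad P_i=\bigcup_{p>i}\big(W_p\cup\{a_p,b_p\}\big).$$

Define the following functions of $X$:

$$g_0=\bigwedge(X-a_0),\qquad g_i=\Big(\bigwedge P_i\Big)\wedge\big(a_i\oplus\mu(b_i,V_i)\big)\quad(1\le i\le r).$$

For $e\in E$ let $\chi_e$ be the vector with ones exactly at $a_r$ and at the two ends of $e$. Let $g_*$ be the function whose truepoints are the vectors with $a_r=0$ and the vectors $\chi_e$. Finally put

$$\theta=2^r+|E|,\qquad \omega_i=5\theta\cdot32^{\,r-i},\qquad \Phi_0=\sum_{i=0}^r\omega_i2^i,$$

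and for an order $\tau$ of $X$ let

$$\Phi(\tau)=\mathrm{int}(g_*,\tau)+\sum_{i=0}^r\omega_i\,\mathrm{int}(g_i,\tau).$$

**Lemma 21.** *The graph $\Gamma$ has a clique of size $r$ if and only if $\Phi(\tau)\le\Phi_0+\theta-\binom r2$ for some order $\tau$.*

**Proof:** An *$i$-block* is a sequence of one of two kinds. The first kind consists of $a_i$ followed by all of $W_i$, and then we put $z_i=b_i$. The second kind consists of $a_i,b_i$ followed by all of $W_i$ except one vertex, which we denote by $z_i$. An order is *$i$-regular* if it ends with an $i$-block, an $(i-1)$-block, …, a $1$-block and $a_0$, in this sequence. In particular, it is $0$-regular if it ends with $a_0$.

The function $g_0$ has one interval in a $0$-regular order and two intervals in any other order.

Let $i\ge1$ and let $\tau$ be $(i-1)$-regular. The function $g_i$ does not depend on the variables after $a_{i-1}$, so deleting them does not change its number of intervals. The remaining variables are $a_i$, $b_i$ and those of $P_i$, $V_i$ and $Y=\{z_1,\dots,z_{i-1}\}$, and the last of them is $a_{i-1}\in V_i$. The remaining order is good exactly when $\tau$ is $i$-regular. By Lemma 20, $\mathrm{int}(g_i,\tau)=2^i$ in that case, and $\mathrm{int}(g_i,\tau)\ge\frac98 2^i$ otherwise.

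Suppose that $\tau$ is not $r$-regular, and let $i\ge0$ be the least index for which it is not $i$-regular. Compare $\Phi(\tau)$ with $\Phi_0$ term by term. The terms before the $i$-th are equal, the $i$-th is larger by at least $\omega_i2^i/8$, and the later terms of $\Phi(\tau)$ are nonnegative. The numbers $\omega_p2^p$ decrease with ratio $1/16$, and $\omega_r2^r\ge20\theta$. Hence

$$\Phi(\tau)-\Phi_0\ \ge\ \omega_i2^i\Big(\frac18-\frac1{15}\Big)\ \ge\ \frac7{120}\cdot20\,\theta\ >\ \theta .$$

So such an order never meets the required bound.

Now let $\tau$ be $r$-regular. It begins with the elements of $Z=\{z_1,\dots,z_r\}$, followed by $a_r$. The vectors with $a_r=0$ form $2^r$ intervals. The two neighbours of $\chi_e$ have last bit $a_0=1$, so neither of them is of the form $\chi_{e'}$. The successor of $\chi_e$ has $a_r=1$ and is a falsepoint of $g_*$. The predecessor has $a_r=0$ exactly when $\chi_e$ is zero on all variables after $a_r$, that is, when $e\subseteq Z$. Thus $\chi_e$ extends an existing interval if $e\subseteq Z$, and forms an interval of its own otherwise. We obtain

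$$\Phi(\tau)=\Phi_0+\theta-|\{e\in E: e\subseteq Z\}|.$$

The bound is met exactly when $Z$ is a clique of $\Gamma$. Every clique of size $r$ has one vertex in each $W_i$, and so it is the set $Z$ of some $r$-regular order. □

ETH states that for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. It implies that 3-colourability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$ [10], see also [6, Chapter 14]. The passage from this to cliques of logarithmic size in the next proof is a standard grouping argument, compare [7].

**Theorem 22.** *INTERVAL MINIMIZATION belongs to NP and can be solved in time $N^{O(\log N)}$. It cannot be solved in polynomial time unless FPT = W[1]. If ETH holds, then it cannot be solved in time $N^{o(\log N)}$, and hence not in time $k^{o(\log k)}N^{O(1)}$, and it is not NP-hard.*

**Proof:** The intervals of the input and the gaps between them split into polynomially many subcubes. So Lemma 5 together with (1) and (2) evaluates any proposed order in polynomial time, and the problem is in NP. The upper bound follows from Lemma 4 and Theorem 18, since $k\le N$.

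Given $\Gamma$, apply Lemma 19 to the list consisting of $g_*$ and of $\omega_i$ copies of each $g_i$. The resulting function satisfies $\mathrm{int}(f)=\min_\tau\Phi(\tau)$. Put $k_0=\Phi_0+\theta-\binom r2$. By Lemma 21, $\mathrm{int}(f)\le k_0$ if and only if $\Gamma$ has a clique of size $r$.

To write $f$ down, put the variables $y$ first and continue with an $r$-regular order in which $z_i=b_i$ for all $i$. Under this order $f$ has $\Phi_0+\theta$ intervals, whose ends are described explicitly in the proofs of Lemmas 20 and 21. The number of variables, the number of intervals and the time of the construction are all $2^{O(r)}|\Gamma|^{O(1)}$. A polynomial algorithm for INTERVAL MINIMIZATION would therefore make MULTICOLOURED CLIQUE fixed-parameter tractable.

Next take a graph with $\nu\ge2$ vertices, and split them into $r=\lceil\sqrt\nu\,\rceil$ groups of size at most $r$. Let $W_i$ be the set of proper 3-colourings of the $i$-th group. If some $W_i$ is empty, the graph is not 3-colourable. Otherwise, join two colourings of different groups whenever their union is proper. The resulting graph $\Gamma$ has size $2^{O(r)}$, and it has a clique of size $r$ exactly when the original graph is 3-colourable. Our reduction gives an instance of length $N=2^{O(\sqrt\nu)}$. An algorithm with running time $N^{o(\log N)}$ would thus decide 3-colourability in time $2^{o(\nu)}$, contradicting ETH.

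Finally, if the problem were NP-hard, the upper bound would give a quasi-polynomial algorithm for 3-SAT, which also contradicts ETH. □

A list of intervals can be converted in polynomial time into a decision tree, an OBDD or a DNF with disjoint terms. The lower bounds on the running time therefore hold for these inputs as well.

## 7 Conclusions

For totally defined functions in any testable representation, a minimum interval representation can be computed in time $k^{O(\log k)}N^{O(1)}$, and under ETH the exponent is optimal up to a constant factor. For positive functions, time polynomial in $k$ and $N$ suffices. The proofs of Lemmas 7 and 15 change bits of a vector freely and rely on $f$ being defined on the result, so these algorithms do not cover partially defined functions.

We leave the following questions open.

1. **Approximation.** Theorem 8 achieves the ratio $O(n\log k)$ in time $(kN)^{O(1)}$. The instances of Section 6 have only a very small relative gap. Can a constant ratio, or even the ratio $1+\varepsilon$, be achieved in the same time?

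2. **Renamable representations.** In [5] variables may be complemented as well as permuted. Does Theorem 18 extend to this setting?

3. **Other classes of functions.** For which classes besides the positive functions can an optimal order be found in time $(kN)^{O(1)}$? Horn functions and quadratic functions are natural candidates.
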